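# A Short Proof of Duality for Generalized Linear-Quadratic Control in Discrete Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The duality theorem of Rockafellar and Wets for convex linear-quadratic control with polyhedral control sets, a finite horizon and a finite probability space is given an elementary proof. If one of the two dual problems has a finite value, or if both are feasible, then both have solutions and their values agree. The argument takes the smallest linear tilt of the Lagrangian that admits a saddlepoint and shows that this tilt is zero. Neither quadratic programming duality nor the Frank–Wolfe theorem is used. The stochastic theorem is obtained as a special case of the deterministic one, together with optimality conditions on the information atoms of positive probability.

**Keywords:** discrete-time optimal control, stochastic programming, linear-quadratic programming, duality, saddlepoints, least-norm perturbation.

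## 1. Introduction

Convex linear-quadratic problems over polyhedra have a duality theory that needs no compactness, strict convexity or constraint qualification. Rockafellar and Wets [**1**] carried this theory over to discrete-time control on a finite probability space. Their main result [**1**, Theorem 4.2] says that the primal and dual control problems are solvable, with equal values, as soon as one value is finite or both problems are feasible. Optimality conditions that separate by time and information follow from it.

The hard part of that result is the existence of a saddlepoint, which [**1**] quotes from [**2**]. It is obtained by passing to ordinary quadratic programs and applying the duality theorem of Cottle [**3**] and the existence theorem of Frank and Wolfe [**4**]. A later treatment [**5**, 11.42–11.43] rests on the calculus of piecewise linear-quadratic functions.

The present paper proves the existence of the saddlepoint directly. The linear tilts of the Lagrangian that admit a saddlepoint form a closed set, so there is a smallest one. A contraction argument shows that the corresponding saddlepoint can be translated indefinitely in the direction opposite to the tilt. Under the hypotheses this forces the tilt to vanish. Both solutions and the equality of values come out at once, and the problems are never converted to another form. A second saving comes from working in arbitrary Euclidean spaces, which makes a separate stochastic duality argument unnecessary.

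The ingredients have a history. Closedness of the range is a standard property of the polyhedral multifunctions of Robinson [**6**]. The least displacement of a nonexpansive map goes back to Pazy [**7**], and invariant half-lines of piecewise linear nonexpansive maps to Kohlberg [**8**]. Our contraction is the one used for variational inequalities by Lions and Stampacchia [**9**]; its fixed point is a proximal step. The closest work is that of Applegate, Díaz, Lu and Lubin [**10**, Lemma 2] and of Jiang, Moursi and Vavasis [**11**, Fact 3.8, Lemma 5.1, Theorem 5.7]. They use a closed range and a half-line to show that a primal-dual algorithm detects inconsistent linear and quadratic programs. The analysis in [**11**] draws on maximal monotonicity, a range formula for sums of operators, and asymptotic theorems for nonexpansive iterations. What is offered here is a proof of the duality theorem by that mechanism, with none of this apparatus.

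The models and the summation by parts in §3 are from [**1**]. The use of expectation as an inner product in §4 is familiar in stochastic programming; see [**12**].

## 2. Generalized Linear-Quadratic Programming

All spaces are Euclidean, meaning finite-dimensional real inner product spaces, and an asterisk denotes the adjoint. Let $U$ and $V$ be nonempty convex polyhedra, and let

$$J(u,v)=\kappa+p\cdot u+\tfrac12u\cdot Pu+q\cdot v-\tfrac12v\cdot Qv-v\cdot Du, \tag{2.1}$$

with $\kappa$ a constant and $P,Q$ self-adjoint and positive semidefinite. The associated primal and dual problems are

$$(\mathcal P)\qquad \text{minimize } f(u)=\sup_{v\in V}J(u,v)\ \text{ over } u\in U,$$

$$(\mathcal Q)\qquad \text{maximize } g(v)=\inf_{u\in U}J(u,v)\ \text{ over } v\in V.$$

A point of $U$ or $V$ is *feasible* if its objective value is finite, and *optimal* if it is feasible and attains the optimal value.

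Since $g(v)\le J(u,v)\le f(u)$, a pair $(\bar u,\bar v)\in U\times V$ is a saddlepoint exactly when $f(\bar u)=g(\bar v)$. In that case $\bar u$ and $\bar v$ are optimal, and $J(\bar u,\bar v)$ is the optimal value of both problems. In particular, $J$ has the same value at all its saddlepoints.

Besides calculus and the contraction principle, the existence proof uses two elementary facts.

(A) *An affine image of a convex polyhedron is a convex polyhedron, hence closed.* This is Fourier–Motzkin elimination. A variable is removed from a system of linear inequalities by requiring each of its lower bounds to be at most each of its upper bounds, and one applies this repeatedly to the graph of the map over the polyhedron.

(B) *The nearest-point projection $\Pi_K$ onto a nonempty closed convex set $K$ is nonexpansive, and $(z-\Pi_Kz)\cdot(w-\Pi_Kz)\le0$ for all $w\in K$.*

On $Z=U\times V$ consider the affine map

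$$F(u,v)=(\nabla_uJ,\,-\nabla_vJ)=(p+Pu-D^*v,\ -q+Qv+Du).$$

For $z\in Z$ put

$$\Gamma(z)=\{r \mid (r-F(z))\cdot(w-z)\le0\ \text{ for all } w\in Z\}. \tag{2.2}$$

By the first-order condition for minimizing a differentiable convex function over a convex set, $r=(\xi,\eta)$ lies in $\Gamma(z)$ if and only if $z$ is a saddlepoint on $U\times V$ of the tilted function

$$J_r(u,v)=J(u,v)-\xi\cdot u+\eta\cdot v.$$

If $r\in\Gamma(z)$ and $r'\in\Gamma(z')$, adding the two inequalities (2.2) gives

$$(r-r')\cdot(z-z')\ \ge\ (F(z)-F(z'))\cdot(z-z')\ \ge\ 0. \tag{2.3}$$

The last inequality holds because the terms in $D$ cancel and $P,Q$ are positive semidefinite.

**Proposition 2.1.** *The set $R=\bigcup_{z\in Z}\Gamma(z)$ is nonempty and closed, so it has an element of least norm.*

**Proof.** It is nonempty because $F(z)\in\Gamma(z)$. Write $Z=\{z\mid a_i\cdot z\le\beta_i,\ i=1,\dots,m\}$. For $I\subset\{1,\dots,m\}$, let $Z_I$ be the part of $Z$ where the constraints in $I$ hold with equality, and let $K_I=\{\sum_{i\in I}\lambda_ia_i\mid\lambda_i\ge0\}$. By (A), the sets $K_I$ and $F(Z_I)+K_I$ are closed. It is therefore enough to show that

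$$R=\bigcup_I\,[F(Z_I)+K_I].$$

The inclusion $\supset$ is immediate from (2.2). For the converse, let $r\in\Gamma(z)$ and let $I$ index the constraints active at $z$. Put $n=r-F(z)$ and $d=n-\Pi_{K_I}n$. Since $K_I$ is a cone, (B) gives $a_i\cdot d\le0$ for $i\in I$, and $n\cdot d=|d|^2$. Thus $z+\varepsilon d\in Z$ for small $\varepsilon>0$, and (2.2) yields $|d|^2=n\cdot d\le0$. Hence $n\in K_I$. □

**Proposition 2.2.** *Let $r$ have least norm in $R$, and choose $t>0$ so small that $tF$ has Lipschitz constant less than $1$. If $r\in\Gamma(z)$, then $z-tr\in Z$ and $r\in\Gamma(z-tr)$.*

**Proof.** The map $w\mapsto\Pi_Z(z-tF(w))$ is a contraction of $Z$. Let $z'$ be its fixed point, and put $r'=(z-z')/t$. The inequality in (B) says that $r'\in\Gamma(z')$. Hence $|r'|\ge|r|$, while (2.3) gives $(r-r')\cdot r'\ge0$. Therefore

$$|r-r'|^2=|r|^2-|r'|^2-2(r-r')\cdot r'\le0.$$

So $r'=r$ and $z'=z-tr$. □

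**Theorem 2.3.** *If $(\mathcal P)$ or $(\mathcal Q)$ has a finite optimal value, or if both are feasible, then both have optimal solutions and their optimal values are finite and equal. In every case, the saddlepoints of $J$ on $U\times V$ are exactly the pairs of optimal solutions.*

**Proof.** Take $r=(\xi,\eta)$ of least norm in $R$, say $r\in\Gamma(u^0,v^0)$. By repeated use of Proposition 2.2, the points

$$(u^k,v^k)=(u^0-kt\xi,\ v^0-kt\eta),\qquad k=0,1,2,\dots,$$

are all saddlepoints of $J_r$ on $U\times V$. Let $\gamma$ be the common value of $J_r$ at these points. For $u\in U$ and $v\in V$, the inequalities $J_r(u,v^k)\ge\gamma\ge J_r(u^k,v)$ read

$$J(u,v^k)\ \ge\ \gamma+\xi\cdot u-\eta\cdot v^0+kt|\eta|^2, \tag{2.4}$$

$$J(u^k,v)\ \le\ \gamma+\xi\cdot u^0-\eta\cdot v-kt|\xi|^2. \tag{2.5}$$

The left side of (2.4) is at most $f(u)$, so feasibility of $(\mathcal P)$ forces $\eta=0$. Likewise, by (2.5), feasibility of $(\mathcal Q)$ forces $\xi=0$.

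If $(\mathcal P)$ has a finite value, it is feasible, so $\eta=0$. Then (2.5) gives $f(u^k)\le\gamma+\xi\cdot u^0-kt|\xi|^2$, and since $f$ is bounded below, $\xi=0$. If $(\mathcal Q)$ has a finite value, then $\xi=0$. Now (2.4) gives $g(v^k)\ge\gamma-\eta\cdot v^0+kt|\eta|^2$, whence $\eta=0$.

Under each hypothesis, then, $r=0$ and $(u^0,v^0)$ is a saddlepoint of $J$ itself. This proves the first assertion.

We already know that a saddlepoint is a pair of optimal solutions. Conversely, if $\bar u$ and $\bar v$ are optimal, both problems are feasible, so $f(\bar u)=g(\bar v)$ by the first assertion. Thus $(\bar u,\bar v)$ is a saddlepoint. □

Polyhedrality entered only through Proposition 2.1, where it ensures that a smallest tilt exists.

The control problems are written in terms of the functions

$$\rho_{V,Q}(s)=\sup_{v\in V}\{s\cdot v-\tfrac12v\cdot Qv\}, \tag{2.6}$$

and the analogous $\rho_{U,P}$. For a closed proper convex function $\theta$, the subgradients of its conjugate at $s$ are the maximizers of $s\cdot v-\theta(v)$ [**13**, Theorem 23.5]. So $\partial\rho_{V,Q}(s)$ is the set of maximizers in (2.6). We use this only as notation for that set.

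## 3. The Deterministic Model

A control $u=(u_0,\dots,u_T)$ generates states $x_0,\dots,x_T$. A dual control $v=(v_1,\dots,v_{T+1})$ generates dual states $y_1,\dots,y_{T+1}$, where $y_{\tau+1}$ lies in the same space as $x_\tau$. All the spaces may vary with $\tau$.

To treat the end stages like the others, we add variables $v_0,u_{T+1},x_{-1},x_{T+1},y_0,y_{T+2}$ in the zero space. We set $V_0=U_{T+1}=\{0\}$ and take all coefficients attached to zero spaces to be zero. From now on $\tau$ runs from $0$ to $T+1$, in sums and elsewhere.

The dynamics are

$$x_\tau=A_\tau x_{\tau-1}+B_\tau u_\tau+b_\tau,\qquad y_\tau=A_\tau^*y_{\tau+1}+C_\tau^*v_\tau+c_\tau. \tag{3.1}$$

The controls range over $U=\prod U_\tau$ and $V=\prod V_\tau$, whose factors are nonempty convex polyhedra. Given vectors $p_\tau,q_\tau$, linear maps $D_\tau$, and self-adjoint positive semidefinite $P_\tau,Q_\tau$, put

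$$\varphi(u)=\sum_\tau\,[p_\tau\cdot u_\tau+\tfrac12u_\tau\cdot P_\tau u_\tau-c_\tau\cdot x_{\tau-1}],$$

$$\psi(v)=\sum_\tau\,[q_\tau\cdot v_\tau-\tfrac12v_\tau\cdot Q_\tau v_\tau-b_\tau\cdot y_{\tau+1}],$$

$$h_\tau=q_\tau-C_\tau x_{\tau-1}-D_\tau u_\tau,\qquad s_\tau=B_\tau^*y_{\tau+1}+D_\tau^*v_\tau-p_\tau. \tag{3.2}$$

Note that $h_\tau$ depends only on $u$, and $s_\tau$ only on $v$. The problems of [**1**, §3] are

$$(\mathcal P_{\rm det})\qquad\text{minimize }\ \varphi(u)+\sum_\tau\rho_{V_\tau,Q_\tau}(h_\tau)\ \text{ over } u\in U,$$

$$(\mathcal Q_{\rm det})\qquad\text{maximize }\ \psi(v)-\sum_\tau\rho_{U_\tau,P_\tau}(s_\tau)\ \text{ over } v\in V.$$

(The sign of $D_\tau^*v_\tau$ is the one in the proof of [**1**, Theorem 3.3]. The opposite sign in the display of the dual problem there is a misprint.)

**Proposition 3.1.** *The two expressions*

$$\varphi(u)+\sum_\tau\,[h_\tau\cdot v_\tau-\tfrac12v_\tau\cdot Q_\tau v_\tau],\qquad \psi(v)-\sum_\tau\,[s_\tau\cdot u_\tau-\tfrac12u_\tau\cdot P_\tau u_\tau] \tag{3.3}$$

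*define the same function $J(u,v)$, and this function has the form (2.1).*

**Proof.** By (3.1), the first expression minus the second is

$$\sum_\tau\,[y_{\tau+1}\cdot(B_\tau u_\tau+b_\tau)-x_{\tau-1}\cdot(C_\tau^*v_\tau+c_\tau)]=\sum_\tau\,[y_{\tau+1}\cdot x_\tau-y_\tau\cdot x_{\tau-1}],$$

which telescopes to zero. Since $x$ is affine in $u$, the first expression has the form (2.1), with $P$ and $Q$ block diagonal. □

**Theorem 3.2.** *The problems $(\mathcal P_{\rm det})$ and $(\mathcal Q_{\rm det})$ are the primal and dual problems associated with $J$ on $U\times V$, so Theorem 2.3 applies to them. Moreover, let $\bar u\in U$ and $\bar v\in V$, and mark the quantities they generate with bars.*

(a) *A point $\tilde u$ minimizes $J(\cdot,\bar v)$ over $U$ if and only if $\tilde u_\tau\in\partial\rho_{U_\tau,P_\tau}(\bar s_\tau)$ for all $\tau$. A point $\tilde v$ maximizes $J(\bar u,\cdot)$ over $V$ if and only if $\tilde v_\tau\in\partial\rho_{V_\tau,Q_\tau}(\bar h_\tau)$ for all $\tau$.*

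(b) *Put $\bar p_\tau=p_\tau-B_\tau^*\bar y_{\tau+1}$ and $\bar q_\tau=q_\tau-C_\tau\bar x_{\tau-1}$, and on $U_\tau\times V_\tau$ define*

$$J_\tau(u_\tau,v_\tau)=\bar p_\tau\cdot u_\tau+\tfrac12u_\tau\cdot P_\tau u_\tau+\bar q_\tau\cdot v_\tau-\tfrac12v_\tau\cdot Q_\tau v_\tau-v_\tau\cdot D_\tau u_\tau. \tag{3.4}$$

*Then $\bar u$ and $\bar v$ are both optimal if and only if, for every $\tau$, the components $\bar u_\tau$ and $\bar v_\tau$ are optimal in the primal and dual problems associated with $J_\tau$.*

**Proof.** The first expression in (3.3) is separable in $v$, and the second is separable in $u$. Optimizing term by term gives the two objectives and also (a).

We have $\bar s_\tau=D_\tau^*\bar v_\tau-\bar p_\tau$ and $\bar h_\tau=\bar q_\tau-D_\tau\bar u_\tau$. So (a), with $\tilde u=\bar u$ and $\tilde v=\bar v$, says that $(\bar u,\bar v)$ is a saddlepoint of $J$ if and only if each $(\bar u_\tau,\bar v_\tau)$ is a saddlepoint of $J_\tau$. The last assertion of Theorem 2.3, applied to $J$ and to each $J_\tau$, turns this into (b). □

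At $\tau=0$ the condition in (b) just says that $\bar u_0$ minimizes $J_0(\cdot,0)$. At $\tau=T+1$ it says that $\bar v_{T+1}$ maximizes $J_{T+1}(0,\cdot)$. These are the two end problems listed separately in [**1**], so Theorem 3.2 contains Theorems 3.3–3.5 of that paper.

## 4. The Stochastic Model

Let $\Omega$ be a finite set with probabilities $\pi_\omega$, and let $\mathcal G_0,\dots,\mathcal G_{T+1}$ be arbitrary fields of subsets of $\Omega$. They need not be nested. The data of §3 now depend on $\omega$ and satisfy the earlier assumptions for each $\omega$. We require that

$$U_\tau,\ V_\tau,\ p_\tau,\ P_\tau,\ q_\tau,\ Q_\tau,\ D_\tau\ \text{ be $\mathcal G_\tau$-measurable}. \tag{4.1}$$

No such restriction is placed on $A_\tau,B_\tau,C_\tau,b_\tau,c_\tau$.

Let $\mathcal U_\tau$ and $\mathcal V_\tau$ be the sets of $\mathcal G_\tau$-measurable selections of $U_\tau$ and $V_\tau$, and put $\mathcal U=\prod\mathcal U_\tau$ and $\mathcal V=\prod\mathcal V_\tau$. The dynamics (3.1) hold separately for each $\omega$, so $\varphi(u)$, $\psi(v)$ and the function $J(u,v)$ of Proposition 3.1 become random variables. In the objectives, (3.2) is replaced by

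$$\hat h_\tau=q_\tau-E^{\mathcal G_\tau}\{C_\tau x_{\tau-1}\}-D_\tau u_\tau,\qquad \hat s_\tau=E^{\mathcal G_\tau}\{B_\tau^*y_{\tau+1}\}+D_\tau^*v_\tau-p_\tau. \tag{4.2}$$

The problems of [**1**, §4] are

$$(\mathcal P_{\rm sto})\qquad\text{minimize }\ E\Big\{\varphi(u)+\sum_\tau\rho_{V_\tau,Q_\tau}(\hat h_\tau)\Big\}\ \text{ over } u\in\mathcal U,$$

$$(\mathcal Q_{\rm sto})\qquad\text{maximize }\ E\Big\{\psi(v)-\sum_\tau\rho_{U_\tau,P_\tau}(\hat s_\tau)\Big\}\ \text{ over } v\in\mathcal V.$$

(The term $b_0\cdot y_1$ belongs in $\psi$, as in the deterministic dual. It is dropped by a misprint in the stochastic display of [**1**].)

Points of probability zero affect no expectation, since the dynamics act pointwise, and we delete them from $\Omega$. On an atom of probability zero the conditional expectations are undefined, and the controls may be given any admissible values.

Accordingly, $\mathcal A_\tau$ denotes the set of atoms $\alpha$ of $\mathcal G_\tau$ with probability $\pi_\alpha>0$. A subscript $\alpha\tau$ indicates the value on $\alpha$ of a $\mathcal G_\tau$-measurable object.

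**Proposition 4.1.** *The problems $(\mathcal P_{\rm sto})$ and $(\mathcal Q_{\rm sto})$ are an instance of $(\mathcal P_{\rm det})$ and $(\mathcal Q_{\rm det})$, with control sets $\mathcal U,\mathcal V$ and Lagrangian $\mathcal J(u,v)=E\{J(u,v)\}$.*

**Proof.** At stage $\tau$, take as state space all random state vectors, and as control spaces the $\mathcal G_\tau$-measurable random control vectors. Give each space the inner product $E\{w\cdot w'\}$. The sets $\mathcal U_\tau$ and $\mathcal V_\tau$ are products over $\mathcal A_\tau$ of nonempty convex polyhedra.

Let $A_\tau,B_\tau,D_\tau,P_\tau,Q_\tau$ act pointwise, and let the role of $C_\tau$ be played by $x\mapsto E^{\mathcal G_\tau}\{C_\tau x\}$. By (4.1), all data belong to, or map into, the proper spaces. The operators $P_\tau,Q_\tau$ remain self-adjoint and positive semidefinite, and the adjoints of $A_\tau,D_\tau$ are the pointwise ones. For measurable $u_\tau$ and $v_\tau$,

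$$E\{y\cdot B_\tau u_\tau\}=E\{E^{\mathcal G_\tau}\{B_\tau^*y\}\cdot u_\tau\},\qquad E\{v_\tau\cdot E^{\mathcal G_\tau}\{C_\tau x\}\}=E\{C_\tau^*v_\tau\cdot x\}.$$

The other two adjoints are therefore $y\mapsto E^{\mathcal G_\tau}\{B_\tau^*y\}$ and the pointwise $C_\tau^*$. It follows that (3.1) becomes the pointwise dynamics, (3.2) becomes (4.2), and (3.3) becomes $E\{J(u,v)\}$.

Finally, for $\mathcal G_\tau$-measurable $h$,

$$E\{h\cdot v_\tau-\tfrac12v_\tau\cdot Q_\tau v_\tau\}=\sum_{\alpha\in\mathcal A_\tau}\pi_\alpha\,[h_\alpha\cdot v_{\alpha\tau}-\tfrac12v_{\alpha\tau}\cdot Q_{\alpha\tau}v_{\alpha\tau}], \tag{4.3}$$

and the $v_{\alpha\tau}$ range independently over the sets $V_{\alpha\tau}$. The supremum over $\mathcal V_\tau$ is thus $E\{\rho_{V_\tau,Q_\tau}(h)\}$. The same holds for $\mathcal U_\tau$ and $P_\tau$, so the objectives agree. □

**Theorem 4.2.** *For finite $\Omega$ and under (4.1), $(\mathcal P_{\rm sto})$ and $(\mathcal Q_{\rm sto})$ are the primal and dual problems of generalized linear-quadratic programming associated with $\mathcal J$ on $\mathcal U\times\mathcal V$. If either has a finite optimal value, or if both are feasible, then both have optimal solutions and their optimal values are finite and equal. The pairs of optimal solutions are exactly the saddlepoints of $\mathcal J$.*

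**Proof.** By Proposition 4.1, this is a case of Theorem 3.2. □

**Theorem 4.3.** *In the same setting, let $\bar u\in\mathcal U$ and $\bar v\in\mathcal V$ generate trajectories $\bar x,\bar y$, and let $\bar h_\tau,\bar s_\tau$ be the corresponding vectors (4.2).*

(a) *A point $\tilde u$ minimizes $\mathcal J(\cdot,\bar v)$ over $\mathcal U$ if and only if $\tilde u_{\alpha\tau}\in\partial\rho_{U_{\alpha\tau},P_{\alpha\tau}}(\bar s_{\alpha\tau})$ for all $\tau$ and $\alpha\in\mathcal A_\tau$. A point $\tilde v$ maximizes $\mathcal J(\bar u,\cdot)$ over $\mathcal V$ if and only if $\tilde v_{\alpha\tau}\in\partial\rho_{V_{\alpha\tau},Q_{\alpha\tau}}(\bar h_{\alpha\tau})$ for all $\tau$ and $\alpha\in\mathcal A_\tau$.*

(b) *Put*

$$\bar p_\tau=p_\tau-E^{\mathcal G_\tau}\{B_\tau^*\bar y_{\tau+1}\},\qquad \bar q_\tau=q_\tau-E^{\mathcal G_\tau}\{C_\tau\bar x_{\tau-1}\},$$

*and let $J_{\alpha\tau}$ be the function (3.4) on $U_{\alpha\tau}\times V_{\alpha\tau}$, with coefficients evaluated on $\alpha$. Then $\bar u$ and $\bar v$ are both optimal if and only if, for all $\tau$ and $\alpha\in\mathcal A_\tau$, the values $\bar u_{\alpha\tau}$ and $\bar v_{\alpha\tau}$ are optimal in the primal and dual problems associated with $J_{\alpha\tau}$.*

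**Proof.** The weights in (4.3) are positive, so its maximizers are found atom by atom. Thus (a) follows from Theorem 3.2(a). Taking $\tilde u=\bar u$ and $\tilde v=\bar v$, we see that $(\bar u,\bar v)$ is a saddlepoint of $\mathcal J$ if and only if each $(\bar u_{\alpha\tau},\bar v_{\alpha\tau})$ is a saddlepoint of $J_{\alpha\tau}$. The last assertion of Theorem 2.3 now gives (b). □

Theorem 4.2 is the main theorem of [**1**], and Theorem 4.3 comprises Theorems 4.3 and 4.4 of that paper.

## References

[1] R.T. Rockafellar and R.J-B. Wets, "Generalized linear-quadratic problems of deterministic and stochastic optimal control in discrete time", SIAM J. Control Optim. **28** (1990), 810–822.

[2] R.T. Rockafellar and R.J-B. Wets, "A Lagrangian finite generation technique for solving linear-quadratic problems in stochastic programming", Math. Programming Studies **28** (1986), 63–93.

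[3] R.W. Cottle, "Symmetric dual quadratic programs", Quart. Appl. Math. **21** (1963), 237–243.

[4] M. Frank and P. Wolfe, "An algorithm for quadratic programming", Naval Res. Logist. Quart. **3** (1956), 95–110.

[5] R.T. Rockafellar and R.J-B. Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

[6] S.M. Robinson, "Some continuity properties of polyhedral multifunctions", Math. Programming Studies **14** (1981), 206–214.

[7] A. Pazy, "Asymptotic behavior of contractions in Hilbert space", Israel J. Math. **9** (1971), 235–240.

[8] E. Kohlberg, "Invariant half-lines of nonexpansive piecewise-linear transformations", Math. Oper. Res. **5** (1980), 366–372.

[9] J.-L. Lions and G. Stampacchia, "Variational inequalities", Comm. Pure Appl. Math. **20** (1967), 493–519.

[10] D. Applegate, M. Díaz, H. Lu and M. Lubin, "Infeasibility detection with primal-dual hybrid gradient for large-scale linear programming", arXiv:2102.04592.

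[11] T. Jiang, W.M. Moursi and S.A. Vavasis, "Range of the displacement operator of PDHG with applications to quadratic and conic programming", arXiv:2309.15009.

[12] R.T. Rockafellar and R.J-B. Wets, "Scenarios and policy aggregation in optimization under uncertainty", Math. Oper. Res. **16** (1991), 119–147.

[13] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, N.J., 1970.
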